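# How Much Extra Rank Do First-Order Methods Need over the Tensor Nuclear Norm Ball? Level Repulsion for the Optimal Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Kaplan showed that gradient methods over the tensor nuclear norm ball need only rank-$R$ SVDs near an optimal solution, within a radius proportional to a complementarity measure $\delta(R)$. For generic objectives this measure is positive once $R$ reaches the tubal rank $r$ of the solution. We ask how large it typically is, and how much is gained by taking $R>r$. For a convex objective with a Gaussian linear term, over tensors with $N$ frontal slices, we prove the following.

- For every differentiable objective, the singular values of the optimal gradient repel each other. In a given Fourier slice, $k$ inactive singular values come within $\varepsilon$ of the active level with probability $O(\varepsilon^{k^2})$ if the slice is complex, and $O(\varepsilon^{k(k+1)/2})$ if it is real. The constants do not depend on the objective.
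- These exponents are optimal, and they determine how $\delta(r+k-1)$ can decay with $N$. An additive excess of $\Theta(\sqrt{\log N})$ in the SVD rank is sufficient, and in general necessary, to remove this decay.
- Differentiability is essential. For nonsmooth objectives even the rank $2r-1$ can lose a full factor of $N$.

## 1 Introduction

Let $\mathcal K$ be the unit ball of the tensor nuclear norm (TNN) in $\mathbb R^{n_1\times\cdots\times n_d}$. Projecting onto $\mathcal K$ requires the SVDs of $N=n_3\cdots n_d$ matrices, the frontal slices in the Fourier domain. Garber and Kaplan [9], extending the matrix results of [8], proved that near an optimal solution these SVDs can be truncated to rank $R$. The size of the neighborhood is governed by their *generalized complementarity measure* $\delta(R)$. This is the gap between the spectral norm of the optimal gradient and the largest $(R+1)$th singular value among its Fourier slices.

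Their theorem offers a tradeoff: a larger $R$ costs more per iteration and enlarges the neighborhood. To use it, one needs to know how $\delta(R)$ grows with $R$, but the general guarantee in [9] is only that the gap is generically nonzero. For tensors there is a particular reason for concern. The measure is a minimum over $N$ slices, and a single nearly degenerate slice makes it small.

We study this question in the quantitative form of the genericity model of [9]:

$$\min_{X\in\mathcal K}\ F(X):=f(X)-\langle C,X\rangle. \tag{1}$$

Here $f$ is an arbitrary finite convex function, and $C$ has independent $\mathcal N(0,\nu^2)$ entries. The difficulty is that the optimal gradient $\nabla f(X^*)-C$ is not a fixed tensor plus noise. The solution $X^*$ reacts to all of $C$, and optimality itself forces many singular values of the gradient to coincide.

Our contributions are the following.

- We prove a tail bound for $\delta(r+k-1)$ that holds uniformly over all differentiable convex $f$. See Section 3.2.
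- We construct quadratic objectives for which its dependence on $N$ is attained, for every $k$ and every shape $n_3\times\cdots\times n_d$. See Section 3.3.
- We deduce that SVDs of rank $r+O(\sqrt{\log N})$ give a warm-start radius that does not shrink with $N$. See Section 3.4.
- We show that the tail bound fails for the nonsmooth objectives considered in [9]. See Section 4.

Table 1 summarizes the dependence on $N$. The order of the tensor matters, because it determines how many Fourier slices are real.

| SVD rank $R$ | differentiable, $d=3$ | differentiable, $n_3=\cdots=n_d=2$ | nonsmooth |
|---|---|---|---|
| $1$ | $N^{-1}$ | $N^{-1}$ | $O(N^{-1})$ |
| $2$ | $N^{-1/4}$ | $N^{-1/3}$ | $O(N^{-1/2})$ |
| $3$ | $N^{-1/9}$ | $N^{-1/6}$ | $O(N^{-1/3})$ |
| $k$ | $N^{-1/k^2}$ | $N^{-2/(k(k+1))}$ | $O(N^{-1/k})$ |

*Table 1: The typical order of $\delta(R)/(\nu\sqrt N)$ for the worst objective whose solution has tubal rank one. The parameters $R$ and $n_1=n_2>R$ are fixed. The two middle columns are tight.*

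### 1.1 Additional related work

Generic strict complementarity is known for semidefinite programs [2] and for general convex problems [7]. These results do not bound the gap. Ding and Udell [6] establish strict complementarity for semidefinite programs arising from several specific statistical models.

The closest quantitative results we know of come from the smoothed analysis of the Burer–Monteiro method [3, 12]. They show that, after a Gaussian perturbation of the cost, a dual slack matrix cannot have $k$ tiny singular values. Their argument also covers points that are not optimal. However, it takes a union bound over the multipliers and needs $k\gtrsim\sqrt m$, where $m$ is the number of constraints. In low-tubal-rank recovery the number of measurements grows at least linearly with $N$. Our bound holds for every $k\ge1$ and involves no such parameter.

For random matrices, with or without a fixed deterministic part, small-ball and overcrowding estimates for the spectrum appear in [13, 1, 11]. They do not cover a matrix that depends on the noise through an optimization problem.

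We borrow two ideas. The change of variables from a random linear term to the pair of solution and subgradient is used in selective inference [14]. The final integral is estimated by the inequality of McMullen and Vitale for the Wills functional [10, 15]. The new step is an injective map that spreads out the nearly active singular values. It allows us to compare two Jacobians without estimating either one.

### 1.2 Organization

Section 2 collects the tensor facts that we use. Sections 3 and 4 state the results and outline the arguments. Complete proofs are in the appendices.

### 1.3 Notation

We write $n=\max\{n_1,n_2\}$ and $s=\nu\sqrt N$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. For matrices, $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^{\mathsf H}B)$, and the Hermitian part of $A$ is $(A+A^{\mathsf H})/2$. The normal cone of $\mathcal K$ at $X$ is $\mathcal N_{\mathcal K}(X)$, and $P$ is the Euclidean projection onto $\mathcal K$. For $b\in\{1,2\}$ we let

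$$D_b(k)=k+b\,\frac{k(k-1)}2\ \ge\ \frac{bk^2}{2}.$$

This is the real dimension of the space of $k\times k$ symmetric ($b=1$) or Hermitian ($b=2$) matrices.

## 2 Tensor Preliminaries

Apply the unnormalized Fourier transform to a real tensor along modes $3,\dots,d$. If $q$ of the numbers $n_3,\dots,n_d$ are even, then $N_1=2^q$ frontal slices of the result are always real. The others form $N_2=(N-N_1)/2$ conjugate pairs.

Let $J$ index the real slices and one slice from each pair, with $0\in J$ the zero frequency. Put $b_j=1$ for real slices and $b_j=2$ for the others. A real tensor $X$ is then the same thing as an arbitrary family $(X_j)_{j\in J}$ of real, respectively complex, $n_1\times n_2$ matrices. In these coordinates (see [9, Section 2]),

$$\langle X,Y\rangle=\frac1N\sum_j b_j\langle X_j,Y_j\rangle,\qquad \|X\|_*=\frac1N\sum_j b_j\|X_j\|_*,$$

$$\|X\|_2=\max_j\|X_j\|_2\le\sqrt N\|X\|_F,\qquad \operatorname{rank}_t(X)=\max_j\operatorname{rank}(X_j).$$

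We use three known facts.

**Fact 1** (normal cone; see [9, Lemma 9]). Let $\lambda=\|Y\|_2>0$. Then $Y\in\mathcal N_{\mathcal K}(X)$ if and only if $\|X\|_*=1$ and $Y_j\in\lambda\,\partial\|X_j\|_*$ for all $j$. In that case the first $\operatorname{rank}(X_j)$ singular values of $Y_j$ equal $\lambda$. If $Y$ is in the relative interior of the cone, the remaining ones are smaller than $\lambda$.

**Fact 2** (projection; [9, Lemma 10]). For $Z\notin\mathcal K$, the tensor $P(Z)$ is obtained by replacing every singular value $z$ of every slice by $\max\{z-\lambda(Z),0\}$. The threshold $\lambda(Z)>0$ is determined by $\|P(Z)\|_*=1$.

**Fact 3** (genericity; [7] and [9, Lemma 14]). Let $f$ be convex and differentiable. For almost every $C$, Problem (1) has a unique minimizer $X^*$, and $-\nabla F(X^*)$ lies in the relative interior of $\mathcal N_{\mathcal K}(X^*)$.

The slices $C_j$ of the noise are independent, and the real coordinates of $C_j$ are independent $\mathcal N(0,s^2/b_j)$ variables. A standard real Gaussian matrix has expected norm at most $\sqrt{n_1}+\sqrt{n_2}$ [5]. Applying this to the real and imaginary parts gives

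$$\mathbb E\|C_j\|_2\le 2s\sqrt{b_jn}. \tag{2}$$

## 3 The Complementarity Measure for Smooth Problems

### 3.1 Definition and motivation

Throughout this section $f$ is convex and differentiable. The tensor $Y^*=-\nabla F(X^*)$ is then the same for all minimizers $X^*$.

**Definition 1** (generalized complementarity measure [9]). For $R<\min\{n_1,n_2\}$,

$$\delta(R)=\|Y^*\|_2-\max_{j\in J}\sigma_{R+1}(Y^*_j).$$

Suppose that $\operatorname{rank}_t(X^*)\le r$. For $\delta(r+k-1)$ to be small, some slice must have $k$ singular values that are close to $\|Y^*\|_2$ although Fact 1 does not force them to be.

For a Gaussian Hermitian $k\times k$ matrix, all eigenvalues lie within $\varepsilon$ of a given point with probability of order $\varepsilon^{D_b(k)}$. Summing over the slices suggests the function

$$\Phi_k(\varepsilon)=N_1\,\varepsilon^{k(k+1)/2}+N_2\,\varepsilon^{k^2}.$$

The next two theorems show that this function describes the worst objective.

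### 3.2 Level repulsion

**Theorem 1** (level repulsion). *Let $f$ be convex and differentiable, and let $r,k\ge1$ satisfy $r+k\le\min\{n_1,n_2\}$. For every $\varepsilon>0$,*

$$\mathbb P\left(Y^*\ne0,\quad \operatorname{rank}_t(X^*)\le r,\quad \delta(r+k-1)<\frac{\varepsilon\, s\,k^2}{(r+k)\sqrt n}\right)\le\Phi_k(32\varepsilon).$$

*Proof sketch.* Let $\gamma$ be the gap in question, fix a slice $j$, and let $\lambda=\|Y^*\|_2$. We modify $C$ so that the singular values of $Y_j^*$ in $[\lambda-\gamma,\lambda]$ are stretched linearly over $[\lambda-\gamma,\lambda+t]$.

After this modification, the same $X^*$ solves a second convex problem, in which slice $j$ carries an additional nuclear norm penalty of weight $t$. This makes the modification injective.

If $k$ inactive singular values are stretched, volume grows by a factor of at least $(t/\gamma)^{D_b(k)}$, whatever the Hessian of $f$ is. The change in $C$ has low rank and spectral norm at most $t$, so it costs little Gaussian density. The set of such $C$ must therefore have small measure. The details are in Appendix A.1. ∎

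Since $\Phi_k(1/2)\le N2^{-k^2/2}$, the choice $\varepsilon=1/64$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, let $p\in(0,1)$ and $k\ge\sqrt{2\log_2(N/p)}$. Outside an event of probability at most $p$, the conditions $Y^*\neq0$ and $\operatorname{rank}_t(X^*)\le r$ imply*

$$\delta(r+k-1)\ge\frac{s\,k^2}{64\,(r+k)\sqrt n}.$$

**Remark 1.** No smoothness constant, curvature, incoherence or structure of $f$ enters these bounds. For $k\ge r$ the right-hand side is at least $sk/(128\sqrt n)$, so the guarantee grows linearly with the extra rank.

**Remark 2.** As in [9], low tubal rank of the solution is a hypothesis. The theorem says that a low-rank solution rarely comes with a small gap. By conditioning, it also covers random $f$ independent of $C$. It does not cover noise confined to a proper subspace, such as noise on only the observed entries of a completion problem.

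### 3.3 Optimality of the exponents

It is easy to create a cluster of singular values just below the active level. The obvious constructions, however, push such clusters above that level in other slices, and this raises the tubal rank. A matching example must keep the rank low in all $N$ slices at once.

**Theorem 2** (optimality). *There is an absolute constant $c$ with the following property. Let $k\ge1$, $n_1=n_2\ge k+1$ and $\varepsilon\in(0,1]$, and suppose that $\Phi_k(\varepsilon/c)\ge1$. Then there is a convex quadratic $f$ such that, with probability at least $0.9$,*

$$Y^*\ne0,\qquad \operatorname{rank}_t(X^*)=1,\qquad \delta(k)<\varepsilon s\sqrt k.$$

*Proof sketch.* Each slice other than the zero frequency contains one auxiliary direction and a $k\times k$ Gaussian block. While the block lies below the active level, the auxiliary direction is the active one, and the block supplies $k$ small gaps with the probability suggested above.

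As soon as the block reaches the active level, a steep coupling switches the auxiliary direction off. Only the top direction of the block becomes active, so the rank stays one. See Appendix A.2. ∎

**Remark 3.** For fixed $k$ and $n$, Theorems 1 and 2 give the two middle columns of Table 1. For $r=1$ and $n=k+1$, the scale $sk^2/((r+k)\sqrt n)$ is within a factor $3$ of $s\sqrt k$. In that case the two thresholds agree up to an absolute constant, whenever Theorem 2 applies.

Moreover, $\Phi_k(x)\ge\frac N2x^{k^2}$ for $x\le1$. If $k=o(\sqrt{\log N})$, Theorem 2 therefore applies with $\varepsilon=o(1)$. The conclusion of Corollary 1 then fails with any constant in place of $64$.

The objective in Theorem 2 depends on the parameters, including $N$. We do not claim that the dependence of Theorem 1 on $r$ and $n$ is optimal when they are much larger than $k$.

### 3.4 Algorithmic implications

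Combining Corollary 1 with a variant of the perturbation argument of [9, Theorem 2] makes their tradeoff explicit.

**Corollary 2.** *Assume in addition that $\nabla f$ is $\beta$-Lipschitz. Take $k$ as in Corollary 1, and put*

$$\rho=\frac{\nu\,k^2}{128\,\beta\,(r+k)\sqrt n}.$$

*Outside an event of probability at most $p$, the following holds whenever $Y^*\ne0$ and $\operatorname{rank}_t(X^*)\le r$. For every starting point $X^{(1)}\in\mathcal K$, at most $\|X^{(1)}-X^*\|_F^2/\rho^2$ of the iterates*

$$X^{(i+1)}=P\big(X^{(i)}-\beta^{-1}\nabla F(X^{(i)})\big),\qquad i\ge1,$$

*have tubal rank larger than $r+k-1$. In particular, if $\|X^{(1)}-X^*\|_F<\rho$, then SVDs of rank $r+k-1$ compute all projections exactly.*

The proof is in Appendix A.3.

## 4 The Nonsmooth Case

For nonsmooth $f$, Definition 1 can be applied to any $Y^*\in\mathcal N_{\mathcal K}(X^*)$ with $-Y^*\in\partial F(X^*)$. The analysis of the extragradient method in [9] may use the most favorable choice.

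Theorem 1 is uniform over differentiable objectives, so one might expect it to pass to nonsmooth limits. It does not. Smoothing can add tiny singular values to the solution, and then the rank hypothesis is lost.

**Theorem 3** (failure for nonsmooth objectives). *Let $r,k\ge1$, $n_1=n_2\ge r(k+1)$, $\varepsilon\in(0,1]$ and $N\ge(72/\varepsilon)^k$. There are an affine subspace $\mathcal A$ and a number $L>0$ such that the following holds for $f=L\operatorname{dist}(\cdot,\mathcal A)$, with probability at least $0.9$. Problem (1) has a unique minimizer, its tubal rank is $r$, and every choice of $Y^*$ satisfies*

$$\delta\big(r(k+1)-1\big)<\varepsilon\,s\,k\sqrt r.$$

This $f$ has the form $\max_{\|y\|_2\le L}y^\top(A(X)-a)$ with $A$ linear, so it satisfies the structural assumption of [9].

Taking $k=1$ shows that $\delta(2r-1)$ can be $O(s\sqrt r/N)$. For differentiable objectives, Theorem 1 limits the loss at the same rank to a factor $N^{2/(r(r+1))}$.

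*Proof sketch.* The objective makes each slice choose one of $k+1$ fixed, mutually orthogonal projectors of rank $r$. A near tie among them imposes only $k$ scalar conditions on the noise. It nevertheless forces $r(k+1)$ singular values of every optimal subgradient to be nearly equal. See Appendix B. ∎

# Appendices

## A Proofs omitted from Section 3

### A.1 Proof of Theorem 1

Fix $j\in J$, and put $b=b_j$ and $\gamma=\varepsilon sk^2/((r+k)\sqrt n)$. Consider the event

$$\mathcal E=\big\{\sigma_{r+1}(Y_j^*)<\|Y^*\|_2,\quad \sigma_{r+k}(Y_j^*)>\|Y^*\|_2-\gamma\big\}.$$

By Facts 1 and 3, the event in the theorem is contained, up to a null set, in the union of these events over $j$. It therefore suffices to prove

$$\mathbb P(\mathcal E)\le(32\varepsilon)^{D_b(k)}. \tag{3}$$

We may assume that $32\varepsilon\le1$.

**Reduction to a regular objective.** Let $f_\ell$ be a mollification of $f$ at scale $1/\ell$, plus $\|X\|_F^2/\ell$. A differentiable convex function is $C^1$, so $f_\ell\to f$ and $\nabla f_\ell\to\nabla f$ uniformly on $\mathcal K$.

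For each $C$, all limit points of the minimizers for $f_\ell$ are minimizers for $f$. Hence the corresponding tensors $Y^*$ converge to the one for $f$. The event $\mathcal E$ is an open condition on $Y^*$, so by Fatou's lemma (3) passes from $f_\ell$ to $f$. From now on, $f$ is $C^2$ and strongly convex.

**The change of variables.** For $Z\notin\mathcal K$ write

$$X=P(Z),\qquad Y=Z-P(Z),\qquad \lambda=\lambda(Z)=\|Y\|_2.$$

Let $h(x)=\min\{1,\max\{0,1+x/\gamma\}\}$.

Let $\mathcal O$ be the open set of $Z\notin\mathcal K$ such that, in every slice, the $\min\{n_1,n_2\}$ singular values are positive, distinct, and different from $\lambda$ and $\lambda-\gamma$. Its complement among the $Z\notin\mathcal K$ is semialgebraic. That complement has empty interior: positive distinct singular values are generic, and slightly decreasing a singular value that is at most $\lambda$ does not change $\lambda$. It is therefore a null set.

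For $Z\in\mathcal O$ with $Z_j=\sum_az_au_av_a^{\mathsf H}$, let $V=V(Z)$ be the tensor with

$$V_j=\sum_ah(z_a-\lambda)\,u_av_a^{\mathsf H},\qquad V_i=0\quad(i\in J\setminus\{j\}).$$

For $t\ge0$ define

$$\Psi_t(Z)=\nabla f(X)+Y+tV.$$

These maps are $C^1$ on $\mathcal O$. The map $\Psi_0$ is defined and locally Lipschitz on the whole space, so it takes null sets to null sets. Every $C$ with $Y^*\ne0$ equals $\Psi_0(Z)$ for $Z=X^*+Y^*\notin\mathcal K$.

**Lemma 1** (injectivity). *For every $t\ge0$, the map $\Psi_t$ is injective on $\mathcal O$.*

*Proof.* We have $Y\in\mathcal N_{\mathcal K}(X)$. Since $0\le h\le1$ and $h=1$ on $[0,\infty)$, we also have $V_j\in\partial\|X_j\|_*$.

Suppose that $\Psi_t(Z)=\Psi_t(\tilde Z)$. Taking the inner product with $X-\tilde X$ gives

$$\langle\nabla f(X)-\nabla f(\tilde X),X-\tilde X\rangle+\langle Y-\tilde Y,X-\tilde X\rangle+t\langle V-\tilde V,X-\tilde X\rangle=0.$$

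Each term is nonnegative by monotonicity of subdifferentials. Strong convexity gives $X=\tilde X$, and then $Y+tV=\tilde Y+t\tilde V$.

Choose $i$ with $X_i\ne0$. Slice $i$ of $Y+tV$ has spectral norm $\lambda$ if $i\neq j$, and $\lambda+t$ if $i=j$. Hence $\lambda=\tilde\lambda$.

Slice $j$ of $Y+tV$ arises from the full-rank matrix $Y_j$ by applying $y\mapsto y+th(y-\lambda)$ to its singular values. This function is strictly increasing, so $Y_j=\tilde Y_j$. The other slices agree directly. Thus $Z=X+Y=\tilde Z$. ∎

**Lemma 2** (expansion). *Suppose that $Z\in\mathcal O$ and that $Z_j$ has at least $K$ singular values in $(\lambda-\gamma,\lambda)$. Then*

$$\det \mathrm D\Psi_t(Z)\ \ge\ (1+t/\gamma)^{D_b(K)}\det \mathrm D\Psi_0(Z)\ \ge\ 0.$$

*Proof.* We first recall the derivative of a map $\sum z_au_av_a^{\mathsf H}\mapsto\sum g(z_a)u_av_a^{\mathsf H}$ at a real or complex matrix with distinct positive singular values (see [4]). Write matrices in the singular bases, and put $g_a=g(z_a)$. The derivative is diagonal in an orthogonal basis that does not depend on $g$. Its eigenvalues are:

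- $g'(z_a)$, on the real diagonal entry $(a,a)$;
- $(g_a-g_{a'})/(z_a-z_{a'})$, on the Hermitian matrices supported on $(a,a')$ and $(a',a)$, for $a\ne a'$;
- $(g_a+g_{a'})/(z_a+z_{a'})$, on the skew-Hermitian matrices supported there, where $a=a'$ is allowed in the complex case;
- $g_a/z_a$, on the entries of row or column $a$ outside the square part.

These formulas follow by differentiating the invariance of the map under left and right unitary multiplication. Taking such bases in all slices and normalizing gives an orthonormal basis of the tensor space.

Let $Q_0$ and $S$ be the derivatives of $X$ and $V$ with respect to $Z$ when $\lambda$ is held fixed. Both are diagonal in this basis. The formulas show that $0\preceq Q_0\preceq I$, and that $S\succeq0$ because $h$ is nonnegative and nondecreasing.

Consider the Hermitian matrices indexed by the singular values of $Z_j$ in $(\lambda-\gamma,\lambda)$. They account for at least $D_b(K)$ basis vectors. On these, $Q_0=0$ and $S=1/\gamma$.

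We now include the variation of $\lambda$. Let $E$ be the tensor whose slices are the sums of $u_av_a^{\mathsf H}$ over $z_a>\lambda$. Let $W$ be supported on slice $j$, where it is the sum of $u_av_a^{\mathsf H}$ over $z_a\in(\lambda-\gamma,\lambda)$. Differentiating $\|X\|_*=1$ gives

$$\mathrm D\lambda[\Delta]=\langle E,\Delta\rangle/\|E\|_F^2.$$

With $e=E/\|E\|_F$, it follows that

$$Q:=\mathrm DP=Q_0-e\langle e,\cdot\rangle,\qquad \mathrm DV=S-\frac{W\langle e,\cdot\rangle}{\gamma\|E\|_F}.$$

On the span of the real diagonal directions with $z_a>\lambda$, we have $Q_0=I$ and $S=0$. We may therefore rotate the basis within this span so that it contains $e$. Then $Q$ and $S$ are diagonal, $0\preceq Q\preceq I$, and $Qe=Se=0$. With $H=\nabla^2f(X)\succeq0$,

$$\mathrm D\Psi_t=HQ+I-Q+tS-\frac{t\,W\langle e,\cdot\rangle}{\gamma\|E\|_F}.$$

Since $W\in\ker Q$ and $W\perp e$, this operator preserves $\ker Q$ and is triangular there. Its diagonal entries on $\ker Q$ are those of $I+tS$. Its determinant on $\ker Q$ is thus at least $(1+t/\gamma)^{D_b(K)}$, and it equals $1$ when $t=0$.

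The other diagonal block is the compression to $\mathcal T=(\ker Q)^\perp$, which equals

$$\Big[H_{\mathcal T}+(I-Q_{\mathcal T}+tS_{\mathcal T})Q_{\mathcal T}^{-1}\Big]Q_{\mathcal T}.$$

Because $Q$ and $S$ are diagonal, the bracket is symmetric, positive semidefinite and nondecreasing in $t$. Its determinant is therefore nonnegative and nondecreasing in $t$. Multiplying the two block determinants proves the lemma. ∎

The last ingredient is a published inequality.

**Lemma 3** (McMullen [10], Vitale [15]). *If $G$ is a standard Gaussian vector in a Euclidean space and $T$ is a nonempty compact set, then*

$$\mathbb E\exp\Big(\sup_{v\in T}\big[\langle G,v\rangle-\tfrac12\|v\|^2\big]\Big)\le\exp\Big(\mathbb E\sup_{v\in T}\langle G,v\rangle\Big).$$

*Proof of (3).* For $K\ge k$, let $\mathcal O_K$ be the open set of $Z\in\mathcal O$ such that $Z_j$ has at most $r$ singular values above $\lambda$, and exactly $r+K$ above $\lambda-\gamma$. Up to a null set,

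$$\mathcal E\subseteq\bigcup_{K\ge k}\Psi_0(\mathcal O_K).$$

Fix $K$ and put $D=D_b(K)$. Let $\mathcal V$ be the compact set of tensors supported on slice $j$ whose $j$th slice has rank at most $r+K$ and spectral norm at most $1$. Then $V(Z)\in\mathcal V$ for $Z\in\mathcal O_K$.

Let $\pi$ be the density of $C$, and for $t>0$ put

$$\psi(x)=\sup_{V\in\mathcal V}\pi(x-tV).$$

On $\mathcal O_K$ we have $\pi(\Psi_0)\le\psi(\Psi_t)$. The area formula, Lemma 2 and Lemma 1 now give

$$\begin{aligned}
\mathbb P\big(C\in\Psi_0(\mathcal O_K)\big)&\le\int_{\mathcal O_K}\pi(\Psi_0)\det\mathrm D\Psi_0\\
&\le(\gamma/t)^D\int_{\mathcal O_K}\psi(\Psi_t)\det\mathrm D\Psi_t\ \le\ (\gamma/t)^D\int\psi .
\end{aligned}$$

The integral $\int\psi$ is the left-hand side of Lemma 3 for $G=C/\nu$ and $T=t\mathcal V/\nu$. By (2),

$$\frac1{\nu^2}\,\mathbb E\sup_{V\in\mathcal V}\langle C,V\rangle\le\frac{b(r+K)}{s^2}\,\mathbb E\|C_j\|_2\le\frac{2b^{3/2}(r+K)\sqrt n}{s}=:w.$$

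Hence $\int\psi\le\exp(tw)$. Choosing $t=D/w$ bounds the probability by $(\mathrm e\gamma w/D)^D$.

Since $D\ge bK^2/2$ and $(r+K)/K^2$ decreases in $K$,

$$\frac{\mathrm e\gamma w}{D}\le 4\mathrm e\sqrt b\;\frac{\gamma(r+K)\sqrt n}{sK^2}\le4\mathrm e\sqrt2\,\varepsilon\le16\varepsilon .$$

Finally, the exponents $D_b(K)$ are strictly increasing integers, and $16\varepsilon\le\frac12$. Therefore

$$\mathbb P(\mathcal E)\le\sum_{K\ge k}(16\varepsilon)^{D_b(K)}\le2(16\varepsilon)^{D_b(k)}\le(32\varepsilon)^{D_b(k)}.\qquad∎$$

### A.2 Proof of Theorem 2

Put $\gamma=\varepsilon s\sqrt k$ and $J'=J\setminus\{0\}$.

**The objective.** Let $E_1$ be the projector onto the first coordinate, and let $\Pi$ be the projector onto coordinates $2,\dots,k+1$. For a matrix $A$, let $\operatorname{off}(A)$ retain its first row and column, except for the corner entry $A_{11}$, and set all other entries to zero. For positive parameters $M,\Lambda,L,\kappa$, define

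$$\varphi(A)=-\Lambda\langle E_1+\Pi,A\rangle+\frac L2\Big[\big(\langle ME_1+\Pi,A\rangle-1\big)^2+\|\operatorname{off}(A)\|_F^2\Big],$$

$$f(X)=\frac1N\Big[-\Lambda\langle E_1,X_0\rangle+\sum_{j\in J'}b_j\,\kappa\,\varphi(X_j/\kappa)\Big].$$

This is a convex quadratic. The slices of its gradient are $-\Lambda E_1$ for $j=0$, and $\nabla\varphi(X_j/\kappa)$ for $j\in J'$.

Let $\tau=(C_0)_{11}$. For $j\in J'$, let $H_j$ be the Hermitian part of the block of $C_j$ on coordinates $2,\dots,k+1$. Define

$$\mathcal G=\{\text{for some }j\in J',\text{ all eigenvalues of }H_j\text{ lie in }(\tau-\gamma,\tau)\}.$$

We prove two claims.

1. $\mathbb P(\mathcal G)>0.9$.
2. For almost every $C\in\mathcal G$, we have $\delta(1)>0$ and $\delta(k)<\gamma$, provided that $M$, $\Lambda$, $L$ and $1/\kappa$ are large enough. Each of these four thresholds may depend on $C$ and on the preceding parameters.

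Fatou's lemma, applied to the four limits in turn, then gives deterministic parameters for which both inequalities hold with probability at least $0.9$. By Fact 1, $\delta(1)>0$ implies $Y^*\ne0$ and $\operatorname{rank}_t(X^*)=1$. The theorem follows.

**Proof of Claim 1.** Condition on $\tau$, and assume that $|\tau|\le3s$, which has probability above $0.99$. The matrices $H_j$ are independent. Each is an isotropic Gaussian vector of dimension $D=D_{b_j}(k)$, with variance $s^2/b_j$ per coordinate.

We use two elementary properties of such a vector $H$. For a symmetric set $U$, a vector $x$ and $0<\theta\le1$,

$$\mathbb P(H\in U+x)\ge \mathrm e^{-b_j\|x\|_F^2/(2s^2)}\,\mathbb P(H\in U),\qquad \mathbb P(H\in\theta U)\ge\theta^D\,\mathbb P(H\in U).$$

By (2) for $k\times k$ matrices and Markov's inequality, $\mathbb P(\|H_j\|_2<6s\sqrt k)\ge\frac12$. Take $x=(\tau-\gamma/2)I$, so that $\|x\|_F\le3.5sk$. Then

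$$\mathbb P\big(\|H_j-x\|_2<\gamma/2\big)\ge\tfrac12\mathrm e^{-13D}(\varepsilon/12)^D\ge(\varepsilon/c_0)^D,\qquad c_0=24\mathrm e^{13}.$$

Set $c=4c_0$. The sum of these probabilities over $J'$ is at least

$$\Phi_k(\varepsilon/c_0)-1\ge4\Phi_k(\varepsilon/c)-1\ge3.$$

Hence $\mathbb P(\mathcal G)\ge0.99(1-\mathrm e^{-3})>0.9$.

**Proof of Claim 2.** Fix $C$ such that every $H_j$ has distinct eigenvalues, all different from $\tau$. This excludes only a null set.

*Step 1: a dual description of $Y^*$.* Put $Y_0=C_0+\Lambda E_1$ and $\lambda=\|Y_0\|_2$. For $j\in J'$, a real number $y$ and a matrix $B=\operatorname{off}(B)$, let

$$Y_j(y,B)=C_j+(\Lambda-My)E_1+(\Lambda-y)\Pi-B.$$

Consider the problem

$$\min_{y,B}\ y+\frac{y^2+\|B\|_F^2}{2L}\qquad\text{subject to}\qquad\|Y_j(y,B)\|_2\le\lambda. \tag{4}$$

Step 2 shows that it is strictly feasible. Let $(y,B)$ be its solution, and put $Y_j=Y_j(y,B)$. The optimality conditions provide a matrix $A_j$ with

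$$Y_j\in\lambda\,\partial\|A_j\|_*,\qquad \langle ME_1+\Pi,A_j\rangle=1+y/L,\qquad \operatorname{off}(A_j)=B/L.$$

The last two equations say that $Y_j=C_j-\nabla\varphi(A_j)$.

Set $X_j=\kappa A_j$ for $j\in J'$. For small $\kappa$, we can take $X_0$ to be a positive multiple of the outer product of the top singular vectors of $Y_0$, scaled so that $\|X\|_*=1$. Then $Y=-\nabla F(X)$, and $Y\in\mathcal N_{\mathcal K}(X)$ by Fact 1. Hence $Y=Y^*$.

*Step 2: the limit $L\to\infty$.* We use first-order perturbation of singular values. If $\Pi'$ is a coordinate projector of rank $\ell$, then as $\Lambda\to\infty$ the top $\ell$ singular values of $A+\Lambda\Pi'$ equal $\Lambda+\mu_a+o(1)$. Here the $\mu_a$ are the eigenvalues of the Hermitian part of the corresponding block of $A$. The other singular values stay bounded, and both statements are uniform over bounded $A$.

Below, $o(1)$ refers to $\Lambda\to\infty$ with $M$ fixed. In particular, $\lambda=\Lambda+\tau+o(1)$.

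Fix $j\in J'$. Let $\mu_1>\dots>\mu_k$ be the eigenvalues of $H_j$, and put $\zeta=\operatorname{Re}(C_j)_{11}$. Split $Y_j(y,B)$ into its corner, its lower $(n-1)\times(n-1)$ block, and the off-diagonal part. Only the last depends on $B$, and it can be made zero.

Thus $y$ is feasible for some $B$ exactly when the corner and the lower block both have norm at most $\lambda$. By convexity, each of these conditions defines an interval of values of $y$. The right endpoints tend to infinity with $\Lambda$. The left endpoints are

$$y_1=(\zeta-\tau)/M+o(1),\qquad y_2=\mu_1-\tau+o(1).$$

Any fixed $y$ above both limits gives strict feasibility for large $\Lambda$.

The quadratic term in (4) is a vanishing Tikhonov regularizer. As $L\to\infty$, the solution therefore converges to $(\bar y,\bar B)$, where $\bar y=\max\{y_1,y_2\}$ and $\bar B$ has the least norm among matrices feasible at $\bar y$. Put $\bar Y=Y_j(\bar y,\bar B)$.

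*Step 3: the case $\mu_1<\tau$.* For large $M$ and $\Lambda$ we have $\bar y=y_1$. The corner of $\bar Y$ has modulus $\lambda$, so feasibility forces $\bar Y$ to be block diagonal. Consequently,

$$\lambda-\sigma_{1+a}(\bar Y)=\tau-\mu_a+(\zeta-\tau)/M+o(1),\qquad a=1,\dots,k.$$

For large parameters this is positive. If $\mu_k>\tau-\gamma$, it is also smaller than $\gamma$.

*Step 4: the case $\mu_1>\tau$.* Now $\bar y=y_2$ for large $M$ and $\Lambda$. The lower block has top singular value $\lambda$, with singular vectors $u,v$. Its other singular values are at most $\lambda-g$, for some $g>0$ independent of $M$ and $\Lambda$. The corner has modulus $\lambda-\alpha$, where

$$\alpha=M(\mu_1-\tau)+\tau-\zeta+o(1).$$

Feasibility requires the off-diagonal row to annihilate $v$, and the off-diagonal column to be orthogonal to $u$. The least-norm $B$ satisfying these linear conditions removes just those two components of $\operatorname{off}(C_j)$.

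For this $B$, the matrix $Y_j(\bar y,B)$ is the orthogonal direct sum of $\lambda uv^{\mathsf H}$ and a matrix of norm at most

$$\left\|\begin{pmatrix}\lambda-\alpha&\|C_j\|_2\\ \|C_j\|_2&\lambda-g\end{pmatrix}\right\|_2 .$$

This norm is below $\lambda$ once $\alpha g>\|C_j\|_2^2$, which holds for large $M$. That $B$ is then feasible, so it equals $\bar B$. Hence $\sigma_2(\bar Y)<\lambda$.

*Conclusion.* The strict inequalities of Steps 3 and 4 persist for large finite $L$. Also, $\sigma_2(Y_0)\le\|C_0\|_2<\lambda$ for large $\Lambda$. Thus $\delta(1)>0$. If $C\in\mathcal G$, Step 3 supplies a slice with $\lambda-\sigma_{k+1}(Y_j)<\gamma$, so $\delta(k)<\gamma$. ∎

### A.3 Proof of Corollary 2

Put $R=r+k-1$, and define

$$Y^{(i)}=\beta\big(X^{(i)}-X^{(i+1)}\big)-\nabla F(X^{(i)})\in\mathcal N_{\mathcal K}(X^{(i+1)}).$$

The gradient step is nonexpansive and $P$ is firmly nonexpansive. Hence

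$$\|X^{(i+1)}-X^*\|_F^2+\beta^{-2}\|Y^{(i)}-Y^*\|_F^2\le\|X^{(i)}-X^*\|_F^2. \tag{5}$$

Suppose that $\operatorname{rank}_t(X^{(i+1)})>R$. Then $\sigma_{R+1}(Y^{(i)}_j)=\|Y^{(i)}\|_2$ for some $j$. This follows from Fact 1, and it is trivial if $Y^{(i)}=0$. Weyl's inequality gives

$$\delta(R)\le2\|Y^{(i)}-Y^*\|_2\le2\sqrt N\,\|Y^{(i)}-Y^*\|_F.$$

On the event of Corollary 1, $\delta(R)\ge2\beta\sqrt N\rho$. By (5), every such step reduces the squared distance to $X^*$ by at least $\rho^2$, and no step increases it. This proves the count.

The last assertion follows because a projection of tubal rank at most $R$ is determined by the top $R$ singular components of each slice (Fact 2). ∎

## B Proof omitted from Section 4

*Proof of Theorem 3.* Let $\Pi_0,\dots,\Pi_k$ be projectors onto disjoint sets of $r$ coordinates. Let $\mathcal A$ consist of the tensors whose slices have the form

$$X_j=\frac1r\sum_{a=0}^kx_{j,a}\Pi_a,\qquad x_{j,a}\in\mathbb R,\qquad\sum_ax_{j,a}=1.$$

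Such a tensor lies in $\mathcal K$ exactly when all $x_{j,a}\ge0$. A tensor $G$ is normal to $\mathcal A$ exactly when, for each $j$, the number $\langle G_j,\Pi_a\rangle$ does not depend on $a$.

Put

$$c_{j,a}=\langle C_j,\Pi_a\rangle/r,\qquad g_{j,a}=\max_{a'}c_{j,a'}-c_{j,a}.$$

The $c_{j,a}$ are independent centered Gaussians of variance $s^2/(b_jr)$. Almost surely each slice has a unique maximizing index $a(j)$. The tensor with slices $X_j^*=\Pi_{a(j)}/r$ is then the unique minimizer of $F$ on $\mathcal A\cap\mathcal K$. Its tubal rank is $r$.

**Optimality on $\mathcal K$.** Let $\hat\lambda=\max_{j,a}g_{j,a}$, and define $\hat Y_j=\sum_a(\hat\lambda-g_{j,a})\Pi_a$. Then $\hat Y\in\mathcal N_{\mathcal K}(X^*)$, and $\hat G=C-\hat Y$ is normal to $\mathcal A$. For every $X\in\mathcal K$, it follows that

$$F(X)-F(X^*)\ge\big(L-\|\hat G\|_F\big)\operatorname{dist}(X,\mathcal A).$$

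Choose $L$ so that $\|\hat G\|_F<L$ with probability at least $0.99$. On that event, $X^*$ is the unique minimizer of (1).

**All optimal subgradients.** Let $Y^*=C-G\in\mathcal N_{\mathcal K}(X^*)$ with $G\in\partial f(X^*)$, and put $\lambda=\|Y^*\|_2$. The tensor $G$ is normal to $\mathcal A$, and $\langle Y^*_j,\Pi_{a(j)}\rangle=r\lambda$. Therefore

$$\langle Y_j^*,\Pi_a\rangle=r(\lambda-g_{j,a})\qquad\text{for all }a.$$

By von Neumann's trace inequality, the sum of the top $r(k+1)$ singular values of $Y_j^*$ is at least $\langle Y_j^*,\sum_a\Pi_a\rangle$. All of these singular values are at most $\lambda$. Hence, for every $j$,

$$\delta\big(r(k+1)-1\big)\le\sum_{i\le r(k+1)}\big(\lambda-\sigma_i(Y_j^*)\big)\le r\sum_ag_{j,a}\le rk\max_ag_{j,a}. \tag{6}$$

**A near tie.** Consider $k+1$ independent standard Gaussians. Their range is below $\varepsilon$ if the first lies in $[-1,1]$ and each of the others is at distance less than $\varepsilon/2$ from it. This has probability at least

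$$0.68\,(0.129\,\varepsilon)^k\ge(\varepsilon/12)^k.$$

So each slice independently satisfies $\max_ag_{j,a}<\varepsilon s/\sqrt r$ with at least this probability.

Since $|J|\ge N/2$ and $N\ge(72/\varepsilon)^k$, we have $|J|(\varepsilon/12)^k\ge3$. Some slice therefore has such a near tie with probability at least $1-\mathrm e^{-3}$. Together with (6), this proves the theorem with probability at least $1-\mathrm e^{-3}-0.01>0.9$. ∎

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Communications in Contemporary Mathematics*, 2017.

[2] F. Alizadeh, J.-P. Haeberly and M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 1997.

[3] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018. arXiv:1803.00186.

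[4] E. Candès, C. Sing-Long and J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing*, 2013.

[5] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[6] L. Ding and M. Udell. On the simplicity and conditioning of low rank semidefinite programs. *SIAM Journal on Optimization*, 2021.

[7] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 2011.

[8] D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM Journal on Optimization*, 2021.

[9] D. Garber and A. Kaplan. Efficiency of first-order methods for low-rank tensor recovery with the tensor nuclear norm under strict complementarity. arXiv:2308.01677, 2023.

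[10] P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 1991.

[11] H. H. Nguyen. Random matrices: overcrowding estimates for the spectrum. *Journal of Functional Analysis*, 2018. arXiv:1709.06682.

[12] T. Pumir, S. Jelassi and N. Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. *NeurIPS*, 2018. arXiv:1806.03763.

[13] S. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 1991.

[14] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor. Selective sampling after solving a convex problem. arXiv preprint, 2016.

[15] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 1996.
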